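# Minimax Rates for Mixtures of Plackett–Luce Models from Top-K Lists and Complete Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Plackett–Luce models are a standard description of heterogeneous preferences, but their optimal estimation rate has been unknown even for two components. The main obstacle is that a ranking samples items without replacement, so the moments of the mixing measure are not observed. We determine the minimax Wasserstein rate for any fixed number $k\ge2$ of components, jointly in the sample size $n$ and the number of items $m$. From top-$K$ lists of fixed length $K\ge 2k-1$, the rate is $\min\{1,(m/n)^{1/4}+n^{-1/(4k-2)}\}$. From complete rankings of $m\ge 2k$ items, the rate for the utility vectors is $(m/n)^{1/2}+(m/n)^{1/4}+n^{-1/(4k-2)}$. The bounds match without logarithmic factors and require no separation, genericity or minimum weight. Our main tool shows that top-$K$ probabilities control the moments of the mixing measure with a constant independent of $m$.

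## 1 Introduction

The model of Luce (1959) and Plackett (1975) generates a ranking by repeatedly drawing from a softmax distribution over the items not yet ranked. Finite mixtures of Plackett–Luce (PL) models allow several types of rankers. They have been used to find voting blocs (Gormley & Murphy, 2008) and to align language models with several objectives (Li et al., 2026). Minimax rates are known for a single PL model (Hajek et al., 2014). To our knowledge, none is known for a mixture.

Previous work on mixtures has mostly concerned identifiability. Zhao et al. (2016) showed that $k$ components are not identifiable on fewer than $2k$ items. They proved this threshold sharp for $k=2$ and conjectured it for all $k$. Zhao & Xia (2019) showed that top-$K$ lists fail when $K\le 2k-2$, and Zhang et al. (2022) studied generic identifiability. Existing learning guarantees assume nondegenerate or separated components (Oh & Shah, 2014; Nguyen & Zhang, 2023), or treat two components (Chierichetti et al., 2018; Tang, 2020).

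More is known for other mixtures. Heinrich & Kahn (2018) and Wu & Yang (2020) obtained the exponent $1/(4k-2)$ in one dimension. Doss et al. (2023) obtained the rate $(d/n)^{1/4}+n^{-1/(4k-2)}$ for Gaussian location mixtures in $\mathbb R^d$ with bounded means. Rabani et al. (2014) learned mixtures of discrete distributions from $2k-1$ draws *with* replacement. The last three works start from unbiased estimates of moments.

**Problem setup.** Let $\theta$ be a probability vector on $m$ items. Give item $i$ an independent exponential clock of rate $\theta_i$, and rank the items in the order in which their clocks ring. The first $K$ entries equal the distinct items $i_1,\dots,i_K$ with probability
$$p_K(\theta)_{i_1,\dots,i_K}=\prod_{t=1}^K\frac{\theta_{i_t}}{1-\theta_{i_1}-\dots-\theta_{i_{t-1}}}.\tag{1}$$
We regard $p_K(\theta)$ as a tensor that vanishes at repeated indices. Each of $n$ independent users draws a parameter from an unknown mixing measure $G_*$ and reports one list. We write $\mathcal G_k(\Theta)$ for the probability measures with at most $k$ atoms in $\Theta$, so $k$ may over-specify the true order. The loss is the Wasserstein distance $W_\rho(G,G')$, the minimum of $\mathbb E\rho(x,x')$ over couplings of $G$ and $G'$.

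**Assumptions.** Each setting has one assumption.

**(A.1) Top-K lists.** No $K$ items carry almost all the mass. That is, for some $\gamma\in(0,1)$, the atoms lie in the convex set
$$\Theta_K:=\Big\{\theta\ge0:\ \sum_i\theta_i=1,\ \ \sum_{i\in S}\theta_i\le1-\gamma\text{ whenever }|S|\le K\Big\}.$$

**(A.2) Complete rankings.** We have $\theta=\mathrm{Softmax}(h)$ with utilities in $\Omega:=\{h\in[-B,B]^m:\sum_ih_i=0\}$ for some $B>0$. Here $G_*$ is a measure on $\Omega$.

**Challenge discussion.** **(1)** A list never repeats an item, so it omits the diagonal of every moment tensor. This cannot be treated as a small error, since the components may differ on only a few items. **(2)** Fitting all moments to accuracy $\sqrt{m/n}$ gives only $(m/n)^{1/(4k-2)}$. For Gaussian mixtures one improves on this by projecting the data, but a projected ranking does not follow a PL mixture.

**Contributions.** We obtain matching upper and lower bounds in both settings, summarized in Table 1.

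*Table 1: Minimax risk over mixtures of at most $k$ PL models, $k\ge2$.*

| Setting | Ground metric | Minimax risk |
|---|---|---|
| Top-$K$ lists, fixed $K\ge2k-1$ | $\ell_1$ on $\theta$ | $\min\{1,(m/n)^{1/4}+n^{-1/(4k-2)}\}$ |
| Complete rankings, $m\ge2k$ | $\ell_2$ on $h$ | $(m/n)^{1/2}+(m/n)^{1/4}+n^{-1/(4k-2)}$ |

**High-level proof ideas.** Conditioning on item $i$ being first and deleting item $i$ both leave the same PL model on the other items. Subtracting the two operations removes one atom at the cost of one list position, which drives an induction. We then follow the two-stage plan of Doss et al. (2023): estimate a subspace, and solve a problem of bounded dimension. In the second stage we keep the full model and restrict the class of tests.

**Organization.** Sections 2 and 3 treat the two settings. Section 4 gives practical implications and Section 5 concludes. Proofs are in the appendices.

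**Notations.** We write $\mathbf 1$ for the all-ones vector, $e_i$ for the coordinate vectors and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. For a signed measure $\mu$, we write $\mu(g)=\int g\,d\mu$. The measure $g\mu$ has density $g$ with respect to $\mu$, and $\pi_\#\mu$ is the image of $\mu$ under $\pi$. The law of one observation is $P_G$. Positive constants $c,C$ may change between lines and never depend on $m$ or $n$.

## 2 Top-K List Settings

We first compare list probabilities with moments. For $f\in[-1,1]^m$, define the Hilbert norm
$$\|v\|_f^2:=\|v\|_2^2+\langle\mathbf 1,v\rangle^2+\langle f,v\rangle^2,$$
and give tensors the induced Hilbert norm. A single observed list has norm at most $3^{K/2}$, so sampling error in this norm does not grow with $m$.

**Theorem 1 (Moment comparison).** *Let $\nu$ be a signed measure with at most $K+1$ atoms in $\Theta_K$. For every $f\in[-1,1]^m$,*
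$$c\,\|\nu(p_K)\|_f\le\max_{0\le r\le K}\|\nu(\theta^{\otimes r})\|_f\le C\,\|\nu(p_K)\|_f,$$
*where $c$ and $C$ depend only on $K$ and $\gamma$.*

The proof is in Appendix A.1. The next lemma converts moments into transport distance. It allows each factor of a moment to come from a different class of functions, which we call a *view*. Section 3 needs this generality.

**Lemma 1.** *Let $G,G'$ be probability measures with at most $N\ge2$ atoms in total. For $t\in[N^2]$, let $\mathcal F_t$ be a class of $[-1,1]$-valued functions and put $\rho_t(x,y):=\sup_{\psi\in\mathcal F_t}|\psi(x)-\psi(y)|$. Suppose that*
$$\Big|(G-G')\Big(\prod_{t\in I}\psi_t\Big)\Big|\le\varepsilon$$
*for all $I\subset[N^2]$ with $|I|\le N-1$ and all $\psi_t\in\mathcal F_t$. Then $\min_tW_{\rho_t}(G,G')\le C_N\,\varepsilon^{1/(N-1)}$.*

The proof is in Appendix A.2. Together, these results give the first rate.

**Theorem 2 (Minimax rate for top-K lists).** *Let $k\ge2$, $2k-1\le K<m$ and $\gamma\le1/(2K+2)$. Then*
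$$\inf_{\widehat G}\sup_{G_*\in\mathcal G_k(\Theta_K)}\mathbb E\,W_{\ell_1}(\widehat G,G_*)\asymp\min\Big\{1,\Big(\frac mn\Big)^{1/4}+n^{-1/(4k-2)}\Big\},$$
*with constants depending only on $k$, $K$ and $\gamma$.*

The upper bound is proved in Appendix A.3 and the lower bound in Appendix C. We make two remarks.

**(i)** The condition $K\ge2k-1$ is the smallest possible, by Theorem 1 of Zhao & Xia (2019). The bound on $\gamma$ is used only in the lower bound.

**(ii)** Moments of order at most $K$ determine a signed measure on $K+1$ points. Also, when $m>K$, any finite set of strictly positive probability vectors lies in $\Theta_K$ for some $\gamma$. The identifiability conjectured by Zhao et al. (2016) is therefore the case $\nu(p_K)=0$ of Theorem 1.

## 3 Complete Ranking Settings

A complete ranking carries information about every item, and truncating it would lose a polynomial factor in $m$. We instead start from the Borda scores
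$$X_a:=\frac1m\sum_{b\ne a}\mathbb 1\{a\succ b\},\qquad\beta(h):=\mathbb E_hX,$$
where $a\succ b$ means that $a$ is ranked above $b$. A spectral step finds a subspace close to the Borda means of the components. Given that subspace, we cut one ranking into independent views, each of which distinguishes parameters near it.

**Proposition 1 (Independent views).** *There are constants $m_0,C$, depending only on $k$ and $B$, with the following property. Let $m\ge m_0$, let $\widetilde E\subset\mathbb R^m$ be a subspace of dimension at most $k$, and put $\mathrm{res}(h):=\mathrm{dist}_{\ell_2}(\beta(h),\widetilde E)$. Then there exist a subspace $F$ of dimension at most $C$ and statistics $Z_1,\dots,Z_{4k^2}\in\mathbb R^m$ of the ranking, independent under every $P_h$, such that for all $t$ and all $h,h'\in\Omega$,*
$$\min\{1,\|h-h'\|_2\}\le C\big[\rho_t(h,h')+\mathrm{res}(h)+\mathrm{res}(h')\big].\tag{2}$$
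*Here $\rho_t(h,h'):=\sup_{u\in F,\,s\in\mathbb R}|P_h(\langle u,Z_t\rangle>s)-P_{h'}(\langle u,Z_t\rangle>s)|$.*

The proof is in Appendix B.2. Combining it with Lemma 1 gives the second rate.

**Theorem 3 (Minimax rate for complete rankings).** *Let $k\ge2$ and $m\ge2k$. Then*
$$\inf_{\widehat G}\sup_{G_*\in\mathcal G_k(\Omega)}\mathbb E\,W_{\ell_2}(\widehat G,G_*)\asymp\Big(\frac mn\Big)^{1/2}+\Big(\frac mn\Big)^{1/4}+n^{-1/(4k-2)},$$
*with constants depending only on $k$ and $B$.*

The upper bound is proved in Appendix B.3 and the lower bound in Appendix C. In the lower bound, the first term comes from weighing two distant components. The second comes from finding the direction between two close components, and the third from resolving $k$ close components on a known curve.

## 4 Practical Implications

**1. The number of items enters linearly.** For small $\varepsilon$, accuracy $\varepsilon$ from top-$K$ lists takes $n\asymp m\varepsilon^{-4}+\varepsilon^{-(4k-2)}$ users. The term whose exponent grows with $k$ does not involve $m$.

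**2. Category shares can be learned on any catalogue.** Let $f$ be the indicator of a fixed category of items, and fit $G$ to the empirical list law in the norm $\|\cdot\|_f$. By Theorem 1 and Lemma 1, this estimates the distribution of $\langle f,\theta\rangle$ across users at rate $n^{-1/(4k-2)}$, even when $m\gg n$.

**3. Long rankings remove the cost of mixing.** With complete rankings, error $\varepsilon$ in the per-item metric $\|h-h'\|_2/\sqrt m$ takes $n\asymp\varepsilon^{-2}$ users whenever $m\ge\varepsilon^{-2}$. No separation is needed.

## 5 Conclusion and Future Directions

We have determined the minimax rate for PL mixtures from lists of fixed length and from complete rankings. Three questions remain. First, we do not obtain the sharp dependence on $K$ between these two settings. Second, we do not track how the constants grow with $k$. Third, our estimators solve nonconvex minimization problems, and we do not claim that they run in polynomial time.

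## Appendix A: Proofs for the Top-K List Settings

### A.1 Proof of Theorem 1

Fix $f$ and write $\|\cdot\|=\|\cdot\|_f$. Its dual norm is $\|u\|_*=\sup_{\|v\|\le1}\langle u,v\rangle$. We use
$$\|v\|_2\le\|v\|\le\sqrt3\|v\|_1,\qquad\|u\|_\infty/\sqrt3\le\|u\|_*\le\|u\|_2,\qquad\|\mathbf 1\|_*\le1.$$
Put $M(\mu):=\max_{0\le r\le K}\|\mu(\theta^{\otimes r})\|$.

Call a map *tame* on a set if it is smooth nearby and its derivative of each order $r\ge0$ is bounded there by a constant depending only on $r,K,\gamma$. Derivatives are measured as multilinear maps for $\|\cdot\|$. Products and compositions of tame maps are tame.

**Lemma 2.** *Let $\mu$ be supported on $N\le K+1$ probability vectors with span $E$. Let $\Phi$ be a smooth Hilbert-valued map whose derivatives along $E$, of orders $0,\dots,K$, are bounded by $b$ on their convex hull. Then $\|\mu(\Phi)\|\le CbM(\mu)$. In particular, $M(g\mu)\le CM(\mu)$ for tame scalar $g$.*

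*Proof.* Call the points $x_0,\dots,x_{N-1}$. By Kergin interpolation (Kergin, 1980; Micchelli & Milman, 1980), $\Phi$ agrees at these points with
$$x\mapsto\sum_{r=0}^{N-1}\int_{\lambda\ge0,\ \lambda_1+\dots+\lambda_r\le1}D^r\Phi\Big(x_0+\sum_{l=1}^r\lambda_l(x_l-x_0)\Big)[x-x_0,\dots,x-x_{r-1}]\,d\lambda.$$
The $r$-th term applies a linear map on $E^{\otimes r}$, of norm at most $N^{r/2}b$, to $\bigotimes_{l<r}(x-x_l)$. Expanding this tensor shows that its $\mu$-integral has norm at most $CM(\mu)$. ∎

Define the deletion map $\pi_i\theta:=(\theta-\theta_ie_i)/(1-\theta_i)$. For $1\le q\le K$, it is tame on $\Theta_q$ and maps $\Theta_q$ into $\Theta_{q-1}$. With $p_0=1$, equation (1) gives
$$p_q(\theta)=\sum_i\theta_i\,e_i\otimes p_{q-1}(\pi_i\theta).\tag{3}$$

**Lemma 3.** *For $1\le q\le K$, the following hold on $\Theta_q$.*

*(a) The map $p_q$ is tame, and $p_{q-1}(\pi_i\theta)-p_{q-1}(\theta)=\theta_iU_i(\theta)$ with $U_i$ tame.*

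*(b) We have $p_{q-1}(\pi_i\theta)=\Lambda_ip_q(\theta)$ for a linear map $\Lambda_i$ of norm at most $C$ that does not depend on $\theta$.*

*Proof.* (a) Suppose that $p_{q-1}$ is tame on $\Theta_{q-1}$, which holds for $q=1$. Since $\pi_i\theta-\theta=\theta_i(\theta-e_i)/(1-\theta_i)$, we may take
$$U_i(\theta)=\int_0^1Dp_{q-1}\big((1-s)\theta+s\pi_i\theta\big)\Big[\frac{\theta-e_i}{1-\theta_i}\Big]ds.$$
The segment lies in $\Theta_{q-1}$, so $U_i$ is tame. By (3),
$$p_q(\theta)=\theta\otimes p_{q-1}(\theta)+\sum_i\theta_i^2\,e_i\otimes U_i(\theta).$$
By the Leibniz rule, each derivative of the last sum is bounded by boundedly many terms $C\sum_i|a_ib_i|$, where each of $a,b$ is $\theta$ or a unit direction. These terms are at most $C\|a\|_2\|b\|_2\le C$.

(b) If $i$ is among the first $q-1$ entries of a top-$q$ list, remove it. Otherwise remove the last entry. By the clock construction, the result has law $p_{q-1}(\pi_i\theta)$. Thus $\Lambda_i$ is the sum of the contractions with $e_i$ in the first $q-1$ positions and of $(\mathrm{Id}-e_ie_i^\top)^{\otimes(q-1)}\otimes\mathbf 1^\top$. Each of these maps has bounded norm. ∎

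**Main proof.** The first inequality follows from Lemmas 2 and 3(a). For the second, we prove by induction on $q\le K$ that
$$M(\nu)\le C\|\nu(p_q)\|\quad\text{whenever $\nu$ has at most $q+1$ atoms in $\Theta_q$.}$$
The case $q=0$ is immediate. Let $q\ge1$, normalize $M(\nu)=1$, and put $\varepsilon:=\|\nu(p_q)\|$. We must bound $\varepsilon$ from below, so we may assume that it is smaller than a constant of our choice. Contracting with $\mathbf 1$ gives $|\nu(1)|\le\varepsilon$ and $\|\nu(\theta)\|\le\varepsilon$.

Let $E$ be the span of the atoms and $\mathcal X$ the space of signed measures on them. Fix an atom $a$ and set
$$\nu_i:=(\theta_i-a_i)\nu,\qquad\nu_u:=\langle u,\theta-a\rangle\nu=\sum_iu_i\nu_i.$$
These measures have at most $q$ atoms.

**Step 1 - Removing one atom.** By Lemma 3(b),
$$\nu_i(p_{q-1}\circ\pi_i)=\nu(\theta_i\,p_{q-1}\circ\pi_i)-a_i\Lambda_i\nu(p_q).\tag{4}$$
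By (3), the first term on the right is the $i$-th slice of $\nu(p_q)$. The squared norms of the slices sum to at most $\varepsilon^2$, because $\|\cdot\|_2\le\|\cdot\|$. Also $\sum_ia_i^2\le1$. Applying the induction hypothesis to each $\pi_{i\#}\nu_i$ gives
$$\sum_iM(\pi_{i\#}\nu_i)^2\le C\varepsilon^2.\tag{5}$$

**Step 2 - Summing over items.** By Lemma 3(a),
$$\nu_u(p_{q-1})=\sum_iu_i\nu_i(p_{q-1}\circ\pi_i)-\sum_iu_i\nu_i(\theta_iU_i).$$
By (4), the first sum is the contraction of $\nu(p_q)$ with $u$, minus $\sum_iu_ia_i\Lambda_i\nu(p_q)$. Its norm is at most $C\|u\|_*\varepsilon$.

For the second sum, let $s_i:=\sup\{|v_i|:v\in E,\ \|v\|\le1\}$. Expanding in a $\|\cdot\|$-orthonormal basis of $E$ shows that $\sum_is_i^2\le q+1$. Lemma 2 gives $\|\nu_i(\theta_iU_i)\|\le Cs_iM(\nu_i)$. By Cauchy–Schwarz and the induction hypothesis for $\nu_u$,
$$M(\nu_u)\le C\|u\|_*\Big[\varepsilon+\Big(\sum_{i:\,u_i\ne0}M(\nu_i)^2\Big)^{1/2}\Big].\tag{6}$$

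**Step 3 - Undoing a deletion.** We claim that if $z_i=1$ and $\|z\|_*\le C$, then every $\mu\in\mathcal X$ satisfies
$$M(\mu)\le C\big[M(\pi_{i\#}\mu)+M(\langle z,\theta\rangle\mu)\big].\tag{7}$$
Take a smooth compactly supported $\chi$ with $\chi(x)=1/x$ on $[1,1/\gamma]$, and define
$$\Psi(\theta,s):=e_i+\chi\Big(\frac{1-s}{1-\theta_i}\Big)(\pi_i\theta-e_i),\qquad\psi(y):=e_i+\chi(1-\langle z,y\rangle)(y-e_i).$$
On $\Theta_q$ we have $\Psi(\theta,0)=\theta$. Since $1-\langle z,\pi_i\theta\rangle=(1-\langle z,\theta\rangle)/(1-\theta_i)$, we also have $\Psi(\theta,\langle z,\theta\rangle)=\psi(\pi_i\theta)$. Hence
$$\theta^{\otimes r}=\psi(\pi_i\theta)^{\otimes r}-\langle z,\theta\rangle\int_0^1\partial_s(\Psi^{\otimes r})(\theta,\lambda\langle z,\theta\rangle)\,d\lambda.$$
Both $\psi^{\otimes r}$ and the integral are tame. Integrating against $\mu$ and applying Lemma 2 twice proves (7).

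**Step 4 - All but $q$ items.** By Hahn–Banach, there is a linear functional $\ell$ on $\mathcal X$ with $\ell(\nu)=1$ and $|\ell|\le M$. The subspace $E':=\{\mu(\theta):\mu\in\mathcal X,\ \ell(\mu)=0\}$ has dimension at most $q$. If $z$ is Euclidean-orthogonal to $E'$, then
$$|\mu(\langle z,\theta\rangle)|=|\ell(\mu)|\,|\langle z,\nu(\theta)\rangle|\le\|z\|_*\,\varepsilon M(\mu)\qquad(\mu\in\mathcal X).$$
Apply this to $g\mu$, where $g$ runs over the monomials of degree at most $K$ in orthonormal coordinates of $E$. Lemma 2 yields
$$M(\langle z,\theta\rangle\mu)\le C\|z\|_*\,\varepsilon M(\mu).\tag{8}$$

Let $\Pi$ be the Euclidean projection onto $E'$, and let $I:=\{i:\Pi_{ii}>q/(q+1)\}$. Since $\operatorname{tr}\Pi\le q$, we have $|I|\le q$. For $i\notin I$, the vector $z=(e_i-\Pi e_i)/(1-\Pi_{ii})$ is orthogonal to $E'$, with $z_i=1$ and $\|z\|_2^2\le q+1$. For small $\varepsilon$, inequalities (7) and (8) therefore give $M(\nu_i)\le CM(\pi_{i\#}\nu_i)$. By (5),
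$$\sum_{i\notin I}M(\nu_i)^2\le C\varepsilon^2.\tag{9}$$

**Step 5 - The remaining items.** Let $u$ be the indicator of the complement of $I$. Then $\|u\|_*\le1+\sqrt q$, so (6) and (9) give $M(\nu_u)\le C\varepsilon$. Moreover $\langle u,a\rangle\ge\gamma$, since $a\in\Theta_q$.

The vector $z:=\mathbf 1-u/\langle u,a\rangle$ has bounded dual norm and equals one on $I$. It satisfies
$$\langle z,\theta\rangle\nu_i=-\frac{\theta_i-a_i}{\langle u,a\rangle}\,\nu_u.$$
Thus (5), (7) and Lemma 2 give $M(\nu_i)\le C\varepsilon$ for $i\in I$. Now (6) yields $M(\nu_u)\le C\|u\|_*\varepsilon$ for every $u\in\mathbb R^m$. Finally,
$$\nu(\theta^{\otimes r})=a\otimes\nu(\theta^{\otimes(r-1)})+\nu\big((\theta-a)\otimes\theta^{\otimes(r-1)}\big).$$
Expanding $\theta-a$ in an orthonormal basis of $E$ bounds the last term by $C\varepsilon$. Starting from $|\nu(1)|\le\varepsilon$, we obtain $1=M(\nu)\le C\varepsilon$. ∎

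### A.2 Proof of Lemma 1

We group the atoms by scale, as in Heinrich & Kahn (2018), and discard a few views at each scale. Let $\nu:=G-G'$ and $\delta:=\varepsilon^{1/(N-1)}$.

We maintain a partition of the atoms into clusters, a scale $D$, and a set $V$ of views. With $\rho_V:=\max_{t\in V}\rho_t$, every cluster $S$ will satisfy:

- **(a)** its $\rho_V$-diameter is at most $(|S|-1)D$;
- **(b)** $|\nu(S)|\,D\le C\delta$;
- **(c)** $|\int_S\phi\,d\nu-\nu(S)\phi(x)|\le CL\delta$ whenever $x\in S$ and $\phi$ is $L$-Lipschitz on $S$ for $\rho_V$.

These hold initially, with singletons, $D=0$ and $V=[N^2]$. There will be at most $N-1$ rounds, each discarding at most $N-1$ views, so $|V|\ge N$ throughout.

**Step 1 - Raising the scale.** Let $d(x,y)$ be the $N$-th largest value of $\rho_t(x,y)$ over $t\in V$. Let $D'$ be its minimum over pairs in different clusters. If $D'>D$, we replace $D$ by $D'$, and only (b) needs checking.

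Fix a cluster $S$ and $x\in S$. To the atoms $y\notin S$ we can assign distinct views in $V$, and functions $\psi_y$ from those views, with $|\psi_y(x)-\psi_y(y)|\ge D'/2$. Put
$$\phi:=\prod_{y\notin S}\frac{\psi_y-\psi_y(y)}{\psi_y(x)-\psi_y(y)}.$$
This function vanishes at the atoms outside $S$ and equals one at $x$. By (a), each factor is bounded by $1+2N$ on $S$, so $\phi$ is $(C/D')$-Lipschitz there. Expanding the product and using $D'\le2$ gives $|\nu(\phi)|\le(4/D')^{N-1}\varepsilon$. By (c),
$$|\nu(S)|\,D'\le C\delta^{N-1}(D')^{2-N}+C\delta.$$
This proves (b) when $D'\ge\delta$. Otherwise (b) follows from $|\nu(S)|\le1$.

**Step 2 - Merging.** Take a pair $x\in S$, $y\in S'$ attaining $D'$. Discard the at most $N-1$ views with $\rho_t(x,y)>D$, which preserves (a)–(c), and merge $S$ with $S'$. Properties (a) and (b) for the union follow from the triangle inequality. For (c), apply it to $S$ and $S'$ separately, and then move both base points to any point of the union. The move costs at most $(|\nu(S)|+|\nu(S')|)NDL\le CL\delta$.

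At the end there is one cluster, of total mass zero. Property (c) and Kantorovich duality give $W_{\rho_V}(G,G')\le C\delta$. ∎

### A.3 Proof of the Upper Bound in Theorem 2

Here and in Appendix B.3, we may assume that there are $2n$ observations, split into halves with empirical laws $\widehat P_1$ and $\widehat P_2$. Minimizers exist by compactness, and estimators are measurable because the sample space is finite.

Truncate the lists to length $R:=2k-1$, and note that $\Theta_K\subset\Theta_R$. Each observation has $\|\cdot\|_f$-norm at most $3^{R/2}$. Therefore, for $l=1,2$,
$$\mathbb E\|\widehat P_l-P_{G_*}\|_f\le\frac C{\sqrt n},\qquad\mathbb E\max_{s\in\{\pm1\}^m}\|\widehat P_l-P_{G_*}\|_s\le C\sqrt{\frac mn}.\tag{10}$$
The first bound is a variance calculation. The second follows from the bounded differences inequality and a union bound.

**Step 1 - Pilot subspace.** Let $\widetilde G$ minimize $\max_s\|P_G-\widehat P_1\|_s$ over $\mathcal G_k(\Theta_K)$. Put $A:=(G_*-\widetilde G)(\theta\theta^\top)$ and $\eta:=\max_s\|A\|_s$. By Theorem 1 and (10), $\mathbb E\eta\le C\sqrt{m/n}$.

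Given $f\in[-1,1]^m$, take a vector $s$ of independent signs with mean $f$. Then
$$f^\top Af=\mathbb E_s[s^\top As]-\sum_iA_{ii}(1-f_i^2).$$
Since $A$ has rank at most $2k$, we have $\sum_i|A_{ii}|\le\sqrt{2k}\,\|A\|_{\rm Frob}\le\sqrt{2k}\,\eta$. Hence $|f^\top Af|\le C\eta$.

Let $\widetilde E$ be the span of the atoms of $\widetilde G$, and put $\mathrm{res}(\theta):=\mathrm{dist}_{\ell_1}(\theta,\widetilde E)$. For an atom $\theta^j$ of $G_*$ with weight $w_j$, Hahn–Banach gives $f\in[-1,1]^m$ orthogonal to $\widetilde E$ with $\langle f,\theta^j\rangle=\mathrm{res}(\theta^j)$. Thus $w_j\,\mathrm{res}(\theta^j)^2\le f^\top Af\le C\eta$, and
$$\mathbb E\,G_*(\mathrm{res})\le C(m/n)^{1/4}.\tag{11}$$

**Step 2 - Final estimator.** Let $d:=\dim\widetilde E\le k$. By Auerbach's lemma and Hahn–Banach, there are $f_1,\dots,f_d\in[-1,1]^m$ with $\|v\|_1\le\sum_l|\langle f_l,v\rangle|$ on $\widetilde E$. Consequently,
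$$\|\theta-\theta'\|_1\le C\Big[\max_l|\langle f_l,\theta-\theta'\rangle|+\mathrm{res}(\theta)+\mathrm{res}(\theta')\Big].\tag{12}$$
Let $\mathcal D$ consist of the boundedly many vectors $R^{-1}\sum_ln_lf_l$, where the $n_l$ are nonnegative integers with sum at most $R$. Let $\widehat G$ minimize
$$J(G):=(n/m)^{1/4}\,G(\mathrm{res})+\sqrt n\,\max_{f\in\mathcal D}\|P_G-\widehat P_2\|_f$$
over $\mathcal G_k(\Theta_K)$. The set $\mathcal D$ depends only on the first half, so (10) and (11) give $\mathbb EJ(G_*)\le C$.

By Theorem 1, $|(\widehat G-G_*)(\langle f,\theta\rangle^r)|\le CJ(G_*)/\sqrt n$ for $f\in\mathcal D$ and $r\le R$. By polarization, the same holds for every product of at most $R$ of the functions $\langle f_l,\theta\rangle$. Apply Lemma 1 with $N=2k$ and these functions in every view. With (12), this gives
$$W_{\ell_1}(\widehat G,G_*)\le C\big(J(G_*)/\sqrt n\big)^{1/(2k-1)}+C(m/n)^{1/4}J(G_*).$$
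Take expectations, and use Jensen's inequality and $W_{\ell_1}\le2$. ∎

## Appendix B: Proofs for the Complete Ranking Settings

In this appendix, $\|\cdot\|$ is the Euclidean or operator norm, and constants depend only on $k$ and $B$.

### B.1 Basic Estimates

Let $h,h'\in\Omega$ and $v:=h-h'$. Use clocks of rates $e^{h_i}$. For $A\subset[m]$, let $X^A_a:=m^{-1}\sum_{b\in A\setminus\{a\}}\mathbb 1\{a\succ b\}$ for $a\in A$, and $X^A_a:=0$ otherwise.

**(F1)** Every statistic $g$ satisfies $|\mathbb E_hg-\mathbb E_{h'}g|\le\|v\|(\mathbb E_hg^2+\mathbb E_{h'}g^2)^{1/2}$. Indeed, the Hellinger affinity of the two clock laws is $\prod_i1/\cosh(v_i/2)\ge1-\|v\|^2/8$, and Cauchy–Schwarz gives the claim.

**(F2)** For a unit vector $u$, the centered variable $\langle u,X^A\rangle$ is sub-Gaussian under $P_h$ with an absolute constant. Indeed, changing clock $i$ changes it by at most $|u_i|+\|u\|_1/m$, and the squares of these numbers sum to at most $4$.

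**(F3)** We have $\mathbb E_hX^A-\mathbb E_{h'}X^A=L^A_{h,h'}v$, where $L^A_{h,h'}$ is the Laplacian of the complete graph on $A$ with weights $\kappa_{ab}/m$. Here $\kappa_{ab}\in[c,1/4]$ is the average derivative of the logistic function between $h_a-h_b$ and $h'_a-h'_b$.

For $A=[m]$ we drop the superscript. The eigenvalues of $L_{h,h'}$ on $\mathbf 1^\perp$ lie in $[c,1/4]$. Evaluating $L_{h,h'}v$ at a largest and a smallest coordinate of $v$, and using $\sum_av_a=0$, also gives $\|\beta(h)-\beta(h')\|_\infty\ge c\|v\|_\infty$.

### B.2 Proof of Proposition 1

Put $T:=4k^2$. Let $\alpha\in(0,1)$ be a small constant, fixed in Step 3. Until then, $c$ and $C$ do not depend on $\alpha$.

**Step 1 - A subspace of differences.** If $\mathrm{res}(h)\le\alpha$, the projection of $\beta(h)$ onto $\widetilde E$ has sup norm at most $2$. Cover that ball of $\widetilde E$ by at most $(5/\alpha)^k$ sup-norm balls of radius $\alpha$. By the last claim of (F3), the set $\{h\in\Omega:\mathrm{res}(h)\le\alpha\}$ then has a $C\alpha$-net $\mathcal N$ in sup norm with at most that many points. Define
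$$F:=\sum_{g,g'\in\mathcal N}L_{g,g'}^+\widetilde E\subset\mathbf 1^\perp,$$
where $+$ denotes the pseudoinverse. Its dimension is at most $k(5/\alpha)^{2k}$.

Suppose that $\mathrm{res}(h),\mathrm{res}(h')\le\alpha$, and let $g,g'$ be their nearest net points. Then $\|L_{h,h'}-L_{g,g'}\|\le C\alpha$. So $L_{g,g'}v$ lies within $C\alpha\|v\|+\mathrm{res}(h)+\mathrm{res}(h')$ of $\widetilde E$. Applying $L^+_{g,g'}$ gives
$$\mathrm{dist}(v,F)\le C\big[\alpha\|v\|+\mathrm{res}(h)+\mathrm{res}(h')\big].\tag{13}$$

**Step 2 - Construction of the views.** Splitting a ranking into independent blocks is a familiar route to identifiability (Allman et al., 2009; Zhao et al., 2016). Here a few items must also be visible in every view.

Let $F':=F\oplus\mathbb R\mathbf 1$ have dimension $d$, and let $z_a$ be the projection of $e_a$ onto $F'$. Then $\sum_a\|z_a\|^2=d$, so the set $H:=\{a:\|z_a\|^2>\alpha^2/d\}$ has at most $d^2/\alpha^2$ elements. Let $H'$ consist of the $T|H|$ other items with the smallest $\|z_a\|$. Once $m$ exceeds a constant depending on $\alpha$ and $k$,
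$$\sum_{a\in H'}\|z_a\|^2\le\alpha,\qquad|H\cup H'|\le\alpha^2m.$$
Let $A_0$ be the set of remaining items. Assign them independently and uniformly to blocks $A_1,\dots,A_T$. Then
$$\mathbb E\sum_{t=1}^T\Big\|\sum_{a\in A_t}z_az_a^\top-\frac1T\sum_{a\in A_0}z_az_a^\top\Big\|_{\rm Frob}^2\le\sum_{a\in A_0}\|z_a\|^4\le\alpha^2.$$
Fix an assignment for which the sum is at most $\alpha^2$. Testing these matrices against a unit vector $u\in F$ and against $\mathbf 1/\sqrt m$ gives
$$\frac{|A_t|}m\ge\frac1T-2\alpha,\qquad\sum_{a\in A_t}u_a^2\ge\frac{1-\|u_H\|^2}T-2\alpha,\qquad\Big|\sum_{a\in A_t}u_a\Big|\le2\alpha\sqrt m,$$
where $u_H$ is the restriction of $u$ to $H$. Therefore
$$\frac1m\sum_{\{a,b\}\subset A_t}(u_a-u_b)^2\ge\frac{1-\|u_H\|^2}{T^2}-C\alpha.\tag{14}$$

Give each $i\in H$ its own items $i_1,\dots,i_T\in H'$. Let $Y_{i,t}$ indicate that $i_t$ is not first among $i,i_1,\dots,i_t$. Define
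$$Z_t:=X^{A_t}+\sum_{i\in H}Y_{i,t}\,e_i.$$
The minimum of independent exponential clocks is independent of their order. Hence $Y_{i,t}$ is independent of $(Y_{i,1},\dots,Y_{i,t-1})$, which is the classical independence of record indicators (Nevzorov, 2001). Different blocks and different $i\in H$ use disjoint clocks. Thus $Z_1,\dots,Z_T$ are independent under $P_h$. By (F2) and Hoeffding's lemma, their centered projections on unit vectors are sub-Gaussian with an absolute constant.

**Step 3 - Separation of means.** Write $\mathbb E_hZ_t-\mathbb E_{h'}Z_t=\Gamma v$, where $\Gamma$ is the Jacobian averaged over the segment from $h'$ to $h$. Its rows in $A_t$ are those of $L^{A_t}_{h,h'}$. For $i\in H$,
$$\mathbb E_hY_{i,t}=1-\frac{e^{h_{i_t}}}{e^{h_i}+e^{h_{i_1}}+\dots+e^{h_{i_t}}}.$$
So row $i$ has a diagonal entry in $[c,1]$, and its other nonzero entries lie in the columns $i_1,\dots,i_t$ and are bounded by one. Hence $\|\Gamma\|\le C$. For a unit vector $u\in F$, inequality (14) and $\|u_{H'}\|^2\le\alpha$ give
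$$u^\top\Gamma u\ge c(1-\|u_H\|^2)+c\|u_H\|^2-C\sqrt\alpha\ge c/2$$
when $\alpha$ is small.

Taking $u$ along the projection of $v$ onto $F$ gives $\langle u,\Gamma v\rangle\ge c\|v\|-C\,\mathrm{dist}(v,F)$. By (13), we can now fix $\alpha$ and constants $c_1,C_1$ with the following property. If
$$\mathrm{res}(h),\mathrm{res}(h')\le\alpha\quad\text{and}\quad\|v\|>C_1[\mathrm{res}(h)+\mathrm{res}(h')],\tag{15}$$
then that projection is nonzero, and $S:=\langle u,Z_t\rangle$ satisfies $\mathbb E_hS-\mathbb E_{h'}S\ge c_1\|v\|$.

**Step 4 - Separation of distributions.** If (15) fails, then (2) is immediate, so assume (15). If $\|v\|$ exceeds a large constant $C_2$, Chebyshev's inequality gives $\rho_t(h,h')\ge1/2$.

Otherwise shift $S$ so that $\mathbb E_{h'}S=0$, and note that $|\mathbb E_hS|\le C$. Applying (F1) to the indicators of the two tails gives
$$|P_h(S>s)-P_{h'}(S>s)|\le C\|v\|e^{-cs^2}.$$
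Integrating over $s$, we obtain $c_1\|v\|\le2s_0\,\rho_t(h,h')+C\|v\|e^{-cs_0^2}$ for every $s_0\ge1$. A large constant $s_0$ gives $\rho_t(h,h')\ge c\|v\|$. This proves (2). ∎

### B.3 Proof of the Upper Bound in Theorem 3

If $m<m_0$, the softmax map is bi-Lipschitz on $\Omega$ with bounded constants, and its image lies in $\Theta_{2k-1}$ for a constant $\gamma$. Apply Theorem 2 to the first $2k-1$ positions and take the nearest mixture supported in that image. This at most doubles the error. From now on, let $m\ge m_0$ and $b_n:=(m/n)^{1/2}+(m/n)^{1/4}$.

**Step 1 - Noise covariance.** Let $\zeta(G)$ be the largest difference between $P_G$ and $\widehat P_1$ over events specifying the order of $2k$ items. There are at most $m^{2k}$ such events, so $\mathbb E\zeta(G_*)\le C\sqrt{\log(m)/n}$. Let $\widetilde G$ minimize $\zeta$ over $\mathcal G_k(\Omega)$.

The covariance $\Sigma(h)$ of $X$ has entries
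$$\Sigma(h)_{aa'}=\frac1{m^2}\sum_{b\ne a,\ b'\ne a'}\mathrm{Cov}_h\big(\mathbb 1\{a\succ b\},\mathbb 1\{a'\succ b'\}\big).$$
Each covariance is a smooth function of the normalized weights on any $2k$ items containing $a,b,a',b'$. These weights are at least $e^{-2B}/(2k)$. Theorem 1 on those $2k$ items, together with Lemma 2, bounds the integral of each covariance against $\widetilde G-G_*$ by $C\zeta(G_*)$.

Disjoint pairs have zero covariance, so each row of $\Sigma$ involves at most $4m^2$ nonzero terms. Bounding the operator norm by absolute row sums gives
$$\|\widetilde G(\Sigma)-G_*(\Sigma)\|\le C\zeta(G_*).\tag{16}$$

**Step 2 - Pilot subspace.** We use spectral projection (Vempala & Wang, 2004) with the noise covariance removed. Let $\widetilde E$ be spanned by eigenvectors for the $k$ largest eigenvalues of $Q:=\widehat P_1(XX^\top)-\widetilde G(\Sigma)$.

Write $G_*=\sum_jw_j\delta_{h^j}$ and $\beta_j:=\beta(h^j)$. In the first half, let $\xi_l$ be the $l$-th Borda vector minus the mean of its latent component. Let $\widehat w_j$ be the frequency of component $j$, and let $\bar\xi_j$ be the average of its $\xi_l$, or zero if there are none. Put
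$$\eta:=\Big\|\frac1n\sum_l\xi_l\xi_l^\top-\widetilde G(\Sigma)\Big\|.$$
For i.i.d. sub-Gaussian vectors in $\mathbb R^m$, the empirical second moment has expected operator-norm error at most $C(\sqrt{m/n}+m/n)$ (Vershynin, 2012, Remark 5.40). With (F2) and (16), this gives $\mathbb E\eta\le Cb_n^2$. Also $\mathbb E\sum_j\widehat w_j\|\bar\xi_j\|^2\le km/n$.

For every unit vector $u$,
$$\Big|u^\top Qu-\sum_j\widehat w_j\big(\langle u,\beta_j\rangle^2+2\langle u,\beta_j\rangle\langle u,\bar\xi_j\rangle\big)\Big|\le\eta.$$
Taking $u$ orthogonal to all $\beta_j$ shows that the $(k+1)$-th largest eigenvalue of $Q$ is at most $\eta$. So every unit $u\perp\widetilde E$ satisfies
$$\sum_j\widehat w_j\langle u,\beta_j\rangle^2\le4\eta+4\sum_j\widehat w_j\|\bar\xi_j\|^2.$$
The right side therefore bounds each $\widehat w_j\,\mathrm{res}(h^j)^2$. Since $\mathrm{res}\le\sqrt m$ and $\mathbb E|\widehat w_j-w_j|\le n^{-1/2}$, we conclude that
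$$\mathbb E\,G_*(\mathrm{res})\le Cb_n.\tag{17}$$

**Step 3 - Final estimator.** Apply Proposition 1 to $\widetilde E$, and let $\Pi$ be the orthogonal projection onto $\widetilde E$. Let $\mathcal A$ contain two kinds of events:

- the intersections $\bigcap_{t\in I}\{\langle u_t,Z_t\rangle>s_t\}$, with $I\subset[4k^2]$, $u_t\in F$ and $s_t\in\mathbb R$;
- the events that $\Pi X$ lies in a union of at most $2k$ balls of $\widetilde E$.

This class depends only on the first half and has bounded VC dimension. Let $\widehat G$ minimize
$$J(G):=G(\mathrm{res})/b_n+\sqrt n\,\sup_{A\in\mathcal A}|P_G(A)-\widehat P_2(A)|$$
over $\mathcal G_k(\Omega)$. By (17) and the uniform $C/\sqrt n$ bound for VC classes, $\mathbb EJ(G_*)\le C$. Put
$$\nu:=\widehat G-G_*,\qquad\varepsilon:=\sup_{A\in\mathcal A}|P_{\widehat G}(A)-P_{G_*}(A)|,\qquad\tau:=(\widehat G+G_*)(\mathrm{res}).$$
Then $\mathbb E\varepsilon\le C/\sqrt n$ and $\mathbb E\tau\le Cb_n$.

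Since the views are independent, Lemma 1 applies with $N=2k$ to the functions $h\mapsto P_h(\langle u,Z_t\rangle>s)$. For the truncated metric $\bar\rho(h,h'):=\min\{1,\|h-h'\|\}$, inequality (2) then gives
$$W_{\bar\rho}(\widehat G,G_*)\le C\big(\varepsilon^{1/(2k-1)}+\tau\big).\tag{18}$$

**Step 4 - Removing the truncation.** By (F3),
$$\|h-h'\|\le C\big[\|\Pi\beta(h)-\Pi\beta(h')\|+\mathrm{res}(h)+\mathrm{res}(h')\big].$$
Kantorovich duality gives $W_{\ell_2}(\widehat G,G_*)\le C[\nu(\psi\circ\Pi\beta)+\tau]$ for a 1-Lipschitz function $\psi$ on $\widetilde E$. Only its values at the at most $2k$ projected atoms $y_j$ matter. We may therefore take $\psi(y)=\min_j\{\psi(y_j)+\|y-y_j\|\}$.

The statistic $\psi(\Pi X)$ has its sublevel sets in $\mathcal A$, and its range has length at most $\sqrt m$. Hence
$$\Big|\int\mathbb E_h\psi(\Pi X)\,d\nu(h)\Big|\le\sqrt m\,\varepsilon.$$
Let $g(h):=\mathbb E_h\psi(\Pi X)-\psi(\Pi\beta(h))$. By (F2), $\mathbb E_h\|\Pi X-\Pi\beta(h)\|^2\le C$, so $|g|\le C$. When $\|h-h'\|\le1$, applying (F1) to $\psi(\Pi X)-\psi(\Pi\beta(h))$ and using (F3) gives $|g(h)-g(h')|\le C\|h-h'\|$. So $g$ is $C$-Lipschitz for $\bar\rho$, and (18) bounds $|\nu(g)|$. Altogether,
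$$W_{\ell_2}(\widehat G,G_*)\le C\big(\sqrt m\,\varepsilon+\varepsilon^{1/(2k-1)}+\tau\big).$$
Taking expectations completes the proof. ∎

## Appendix C: Proofs of the Lower Bounds

We adapt the moment-matching and packing constructions used for Gaussian mixtures (Wu & Yang, 2020; Doss et al., 2023). We need two standard facts. By Le Cam's method, two hypotheses at distance $\Delta$ with $\chi^2\le c/n$ force risk at least $c\Delta$. By Fano's method, so do $L\ge4$ hypotheses at mutual distance at least $\Delta$ whose $\chi^2$-divergences from a common law are at most $\log(L)/(4n)$.

Put mass $2^{2-2k}\binom{2k-1}j$ at $j\delta/(2k-1)$ for $0\le j\le2k-1$. Let $Q_0$ collect the even $j$ and $Q_1$ the odd $j$. These are probability measures on $[0,\delta]$ with $k$ atoms each. Their moments agree up to order $2k-2$, and their supports are $\delta/(2k-1)$ apart.

Let $\mathcal V$ be the set of vectors with $v_{2i}=-v_{2i-1}\in\{\pm1\}$ for $i\le m/2$, and $v_m=0$ if $m$ is odd. For large $m$, the Gilbert–Varshamov argument gives $\mathcal V_0\subset\mathcal V$ with $|\mathcal V_0|\ge e^{cm}$ and $\|v\pm v'\|_1\ge cm$ for distinct $v,v'\in\mathcal V_0$. For bounded $m$ no packing is needed, because $(m/n)^{1/4}\le Cn^{-1/(4k-2)}$.

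### C.1 Top-K Lists

For $v\in\mathcal V$ and $|s|\le1/2$, let $\theta(s,v):=(\mathbf 1+sv)/m$. The complement of any $K$ items has mass at least $(m-K)/(2m)\ge1/(2K+2)$, so $\theta(s,v)\in\Theta_K$.

The likelihood ratio of a list with respect to the uniform model is
$$\prod_{t=1}^K\frac{1+sv_{i_t}}{1+s\bar v_t},$$
where $\bar v_t\in[-1,1]$ is the average of $v$ over the items available at step $t$. This ratio is bounded above and below, and has bounded derivatives in $s$, uniformly in $m$.

Fix $v$ and draw $s$ from $Q_0$ or $Q_1$. Taylor's theorem gives $\chi^2\le C\delta^{4k-2}$ between the two list laws, while the mixing measures are at least $c\delta$ apart. Taking $\delta=cn^{-1/(4k-2)}$ gives that term of the rate.

For $v\in\mathcal V_0$, mix $\theta(\delta,v)$ and $\theta(-\delta,v)$ equally. The linear terms cancel, so the $\chi^2$-divergence from the uniform model is at most $C\delta^4$. These mixtures are at least $c\delta$ apart. Taking $\delta=c\min\{1,(m/n)^{1/4}\}$ gives the other term. ∎

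### C.2 Complete Rankings

Specify a component by its clock rates $\lambda$, so that $h$ is the centered vector $\log\lambda$. Revealing the clocks can only help the estimator. In the first two constructions, $\delta\le1/2$ is small enough that $h\in\Omega$.

First take $\lambda=(1+s,1,\dots,1)$, with $s$ drawn from $Q_0$ or $Q_1$. By Taylor's theorem, the two densities of the first clock differ by at most $C\delta^{2k-1}(1+x)^{2k-1}e^{-x}$. Both densities are at least $e^{-3x/2}$. Thus $\chi^2\le C\delta^{4k-2}$, while the mixing measures are at least $c\delta$ apart. This gives the lower bound $cn^{-1/(4k-2)}$.

Next, consider an exponential clock of mean $1-z$, and let $\ell_z$ be its likelihood ratio with respect to mean one. Direct integration gives $\mathbb E[\ell_z\ell_{z'}]=1/(1-zz')$. For $v\in\mathcal V_0$, mix equally the two components with clock means $\mathbf 1\pm\delta v/\sqrt m$. With $m':=2\lfloor m/2\rfloor$, the divergence from the unit-rate law satisfies
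$$1+\chi^2=\tfrac12\big[(1-\delta^2/m)^{-m'}+(1+\delta^2/m)^{-m'}\big]\le1+2\delta^4.$$
Atoms of different mixtures differ by $\operatorname{artanh}(\delta/\sqrt m)(\pm v\pm v')$, whose norm is at least $c\delta$. Fano's method gives the lower bound $c\min\{1,(m/n)^{1/4}\}$.

Finally, fix $v\in\mathcal V$ and take the atoms $h=\pm Bv$. Compare the weights $(\frac12,\frac12)$ and $(\frac12+c/\sqrt n,\frac12-c/\sqrt n)$. Even with the labels revealed, $\chi^2\le4c^2/n$, while the Wasserstein distance is of order $\sqrt{m/n}$.

Since $(m/n)^{1/4}\le(m/n)^{1/2}$ when $m\ge n$, these three bounds complete the proof of Theorem 3. ∎
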